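\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\H{\mathbb{H}}
\def\V{\mathbb{V}}
\def\U{\mathbb{U}}
\def\Lr{\widetilde{\mathbb{L}}^{r+1}}
\def\A{\mathrm{A}}
\def\B{\mathrm{B}}
\def\I{\mathrm{I}}
\def\Q{\mathrm{Q}}
\def\P{\mathcal{P}}
\def\N{\mathcal{N}}
\def\S{\mathfrak{S}}
\def\d{\,\mathrm{d}}
\def\e{\varepsilon}

\begin{document}

\title[Simultaneous controllability of CBFeD equations]{Simultaneous approximate controllability and the two-point motion of the convective Brinkman-Forchheimer extended Darcy equations}
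\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Convective Brinkman-Forchheimer equations, monotone operators, simultaneous controllability, two-point motion, support theorem}
\subjclass[2020]{Primary 93B05, 35Q35; Secondary 47H20, 60H15}

\begin{abstract}
We consider the controlled convective Brinkman-Forchheimer extended Darcy (CBFeD) system
\[
\partial_ty-\mu\Delta y+(y\cdot\nabla)y+\alpha y+\beta|y|^{r-1}y+\gamma|y|^{q-1}y+\nabla p=\B u,\qquad\nabla\cdot y=0,
\]
on the torus $\T^d$, $d\in\{2,3\}$. Here $\mu,\alpha,\beta>0$, $\gamma\in\R$, $1\le q<r$, and either $r>3$, or $r=3$ and $2\beta\mu>1$. The control acts at least on the Fourier modes $|k|\le1$. We ask what one control can do to several solutions at once. We prove that every affine contraction of the energy space, and in particular every rotation, is approximated on compact sets by flow maps of arbitrarily short duration. We deduce that two states at distance $\rho$ can be steered approximately, in time $T$, to two given targets if and only if the targets are at distance at most $R_T(\rho)$. The function $R$ solves a scalar differential equation, and it is explicit for $r=3$, $q=1$. It follows that the Gronwall estimate given by the best quasi-monotonicity constant is sharp at every time. For additive $\mathrm H^1$-valued Gaussian noise acting at least on the same modes, we determine the support of the two-point motion.
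\end{abstract}

\maketitle

\section{Introduction}
A slow flow through a porous medium obeys \emph{Darcy's law}, according to which the drag is proportional to the velocity. At higher speeds, \emph{Forchheimer's correction} makes the drag superlinear. This term is usually regarded as purely stabilizing. When it grows fast enough, two solutions driven by the same force separate at most at a fixed exponential rate, whatever the force is. We show that the same term, combined with incompressibility, allows an additive force to rotate the whole state space.

\subsection{The model}
Let $\T^d=(\R/\mathbb{Z})^d$, $d\in\{2,3\}$; other periods reduce to this one by scaling. The controlled CBFeD equations are
\begin{equation}\label{cbf}
\left\{
\begin{aligned}
\partial_ty-\mu\Delta y+(y\cdot\nabla)y+\alpha y+\beta|y|^{r-1}y+\gamma|y|^{q-1}y+\nabla p&=\B u,\\
\nabla\cdot y&=0.
\end{aligned}
\right.
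\end{equation}
The term containing $\gamma$ is a damping if $\gamma>0$ and a pumping if $\gamma<0$. The state space $\H$ consists of the square integrable divergence-free fields, with no condition on the mean, and $\B$ is a bounded operator from a Hilbert space $\U$ to $\H$. Throughout the paper we make the following assumptions.
\begin{enumerate}
\item[(H1)] $\mu,\alpha,\beta>0$, $\gamma\in\R$, $1\le q<r$, and either $r>3$, or $r=3$ and $2\beta\mu>1$.
\item[(H2)] The closure of the range of $\B$ contains the space $\H_1$ of fields in $\H$ whose Fourier modes satisfy $|k|\le1$.
\end{enumerate}
Condition (H2) holds when $\B$ has dense range. It also allows $6$ scalar controls if $d=2$, and $15$ if $d=3$.

Under (H1), Gautam and Mohan \cite{GM} used the quasi-$m$-accretivity of the operator in \eqref{cbf} to prove approximate controllability for $\B$ with dense range. They deduced the irreducibility of the transition semigroup for non-degenerate noise. Both results concern one solution, whereas accretivity is a statement about \emph{two} solutions with the same force. This suggests the following question.
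\begin{quote}
\emph{Which pairs of targets can be approached from a given pair of states by one and the same control? Is the energy estimate for the difference of two solutions the only obstruction?}
\end{quote}
We prove that it is the only one.

\subsection{Literature review}
\subsubsection{The deterministic problem}
For the well-posedness of \eqref{cbf} and the energy equality we refer to \cite{GKM,HR,MTT}. Energy estimates for the difference of two solutions give uniqueness. They also give sufficient conditions for all solutions to approach each other, for instance under small forcing \cite{KM}. In hydrodynamic stability such conditions are usually far from necessary, because the perturbation that grows fastest at one instant does not keep its shape.

\subsubsection{The control problem}
Approximate controllability by finitely many Fourier modes goes back to Agrachev and Sarychev \cite{AS} for the 2D Navier-Stokes equations, and to Shirikyan \cite{Sh} in 3D. Equations with a power nonlinearity are treated in \cite{GHM,Ne}, and finitely many localized forces are used in \cite{BDP}. Local exact controllability to trajectories for the equations with cubic drag is proved in \cite{KuM}. In these results one solution is steered. The short-time limits of flow maps that are used in \cite{GHM,Ne} are translations, which do not change the difference of two solutions.

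Simultaneous control of many states is known for ensembles of points on a finite-dimensional manifold \cite{AS2}, and for bilinear Schr\"odinger equations \cite{BCS,MN}, whose flow is unitary from the outset. We are not aware of a description of the simultaneously reachable states for a fluid equation with additive control.

\subsubsection{The two-point motion}
The two-point motion of a stochastic equation is the pair of solutions driven by the same noise. It is the basic object in the theory of synchronization by noise \cite{FGS}. For the stochastic Navier-Stokes equations, the irreducibility of the motion of two \emph{fluid particles} in one velocity field is used in \cite{BBP,CR}. Our two points are velocity fields.

\subsection{Difficulties, novelties and approaches}
Under (H1) and (H2), we prove the following.
\begin{enumerate}
\item[(i)] A continuous affine map $y\mapsto Ly+b$ of $\H$ is approximated on compact sets by flow maps of arbitrarily short duration if and only if $\|L\|\le1$ (Theorem \ref{main}). For example, one control can approximately exchange two given states. Consequently, simultaneous approximate reachability for $n$ solutions depends only on mutual distances (Corollary \ref{dist}).
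\item[(ii)] The closure of the set of pairs reachable from $(y_0,z_0)$ at time $T$ is
\[
\{(y,z):\|y-z\|\le R_T(\|y_0-z_0\|)\},
\]
where $R$ solves the scalar equation \eqref{ode} (Theorem \ref{pair}). The supremum over all controls of the Lipschitz constant of the flow map is exactly $e^{\kappa_*T}$, where $\kappa_*$ is the best quasi-monotonicity constant (Corollary \ref{sharp}).
\item[(iii)] For additive $\mathrm H^1$-valued Gaussian noise acting at least on $\H_1$, the set in (ii) is the support of the two-point motion (Theorem \ref{support}).
\end{enumerate}
For three solutions there is a further obstruction (Proposition \ref{three}), and we do not give an explicit description of the reachable set when $n\geq3$.

Statement (i) needs both the nonlinearity and the pressure. For a linear equation, only translations arise in short time. For the scalar equation $\partial_ty-\Delta y+|y|^{r-1}y=u$, all flow maps preserve order, so the map $y\mapsto-y$ cannot be approximated.

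Around a very large flow, the Forchheimer term acts on perturbations as a linear Darcy drag. In this way we obtain the flows $w'=-\P(aw)$, where $\P$ is the Leray projection and $a(x)\geq0$ is arbitrary. These flows are self-adjoint and dissipative, and they cannot be reversed. The main difficulty is to build isometries out of them.

A large drag near a surface acts as a wall. We let a spherical wall grow from a point in many small steps. This deforms every velocity field, but in the limit no energy is lost. The underlying fact about products of projections is the Zeno effect \cite{AV}, and the limit is Kato's adiabatic transport \cite{Ka}. Using such transport to generate unitary operators is the idea of holonomic quantum computation \cite{ZR}. We grow a bubble off-centre, and shrink it along a slightly displaced path. An explicit computation with potential flows shows that the leading effect on uniform streams is a nonzero skew-symmetric matrix.

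By the proximal aiming argument of \cite[Chapter 4]{CLSW}, many tiny bubbles then imitate an arbitrary smooth Coriolis force. Finally, Coriolis forces generate all finite-dimensional rotations of $\H$. In this last step we use the presence of the constant fields in $\H$.

\subsection{Organization of the paper}
Section \ref{prelim} contains the functional setting and the stability estimates. Statement (i) is proved in Section \ref{simul}, and statement (ii) in Section \ref{pairs}. Section \ref{stoch} treats the stochastic equation and ends with a result on accessibility.

\section{Functional Settings and Preliminaries}\label{prelim}
\subsection{Function spaces and operators}
Let $\mathcal V$ be the space of smooth divergence-free fields on $\T^d$. Its closures in $\mathrm L^2$, $\mathrm H^1$ and $\mathrm L^{r+1}$ are denoted by $\H$, $\V$ and $\Lr$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $\mathrm L^2$ inner product and norm. Vectors of $\R^d$ are identified with constant fields, and $e_1,\dots,e_d$ is the canonical basis. Let $\P$ be the orthogonal projection onto $\H$. Let $\A=-\Delta$, with domain $\mathrm D(\A)=\H\cap\mathrm H^2\subset\mathrm C(\T^d;\R^d)$.

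For $a\in\R^d$, put $F(a)=|a|^{r-1}a$ and $f(a)=\alpha a+\beta F(a)+\gamma|a|^{q-1}a$. Then $F$ is of class $\mathrm C^3$ and $f$ is of class $\mathrm C^1$. For $y\in\Lr$ and $w\in\V\cap\Lr$, define
\[
\langle\N(y),w\rangle=-\int_{\T^d}(y\cdot\nabla)w\cdot y\d x+\int_{\T^d}f(y)\cdot w\d x.
\]
The operator $\Gamma=\mu\A+\N$ is continuous from $\mathrm D(\A)$ to $\H$, and \eqref{cbf} reads $y'+\Gamma(y)=\B u$.

Put $\mathcal W=\mathrm C([0,T];\H)\cap\mathrm L^2(0,T;\V)\cap\mathrm L^{r+1}(0,T;\Lr)$. We use the following known facts (see \cite{GKM,GM,HR,MTT}). For $y_0\in\H$ and $v\in\mathrm L^2(0,T;\H)$, the problem
\[
y'+\Gamma(y)=v,\qquad y(0)=y_0,
\]
has a unique solution in $\mathcal W$, which we denote by $S^v_ty_0$. If $w\in\mathcal W$ and $w'$ belongs to the dual of $\mathrm L^2(0,T;\V)\cap\mathrm L^{r+1}(0,T;\Lr)$, then $\|w\|^2$ is absolutely continuous with derivative $2\langle w',w\rangle$.

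\subsection{Monotonicity and stability}
The lower bound in the next proposition is the usual quasi-monotonicity estimate.

\begin{proposition}\label{mono}
There are $c_0,C_0>0$ and $\kappa_0\geq0$ with the following property. Let $y,z\in\Lr$ with $w=y-z\in\V$, and put
\[
\mathcal D(y,z)=\|\nabla w\|^2+\int_{\T^d}(|y|^{r-1}+|z|^{r-1})|w|^2\d x.
\]
Then
\begin{equation}\label{two}
c_0\mathcal D(y,z)-\kappa_0\|w\|^2\le\mu\|\nabla w\|^2+\langle\N(y)-\N(z),w\rangle\le C_0\big(\mathcal D(y,z)+\|w\|^2\big).
\end{equation}
\end{proposition}
\begin{proof}
The convective terms contribute $-\int(w\cdot\nabla)w\cdot z\d x$. For $0<\theta<1$, its modulus is at most
\[
\theta\mu\|\nabla w\|^2+\frac1{4\theta\mu}\int|z|^2|w|^2\d x.
\]
Moreover,
\[
\tfrac12(|y|^{r-1}+|z|^{r-1})|w|^2\le(F(y)-F(z))\cdot w\le C(|y|^{r-1}+|z|^{r-1})|w|^2.
\]
If $r=3$, choose $\theta$ with $1/(4\theta\mu)<\beta/2$. If $r>3$, use $|z|^2\le\e|z|^{r-1}+C_\e$. The term containing $\gamma$ is bounded by $C(|y|^{q-1}+|z|^{q-1})|w|^2$, and it is absorbed by Young's inequality because $q<r$.
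\end{proof}

It follows that
\begin{equation}\label{stab}
\|S^v_ty-S^{\tilde v}_tz\|\le e^{\kappa_0t}\big(\|y-z\|+\|v-\tilde v\|_{\mathrm L^1(0,t;\H)}\big).
\end{equation}
We often apply \eqref{stab} to a path $\tilde y\in\mathrm C^1([0,\tau];\mathrm D(\A))$, regarded as the solution with force $\tilde y'+\Gamma(\tilde y)$. For instance, taking $\tilde y=y-t\eta$ with $\eta\in\mathcal V$ close to $\Gamma(y)$ in $\H$, we find
\begin{equation}\label{deriv}
S^0_hy=y-h\Gamma(y)+o(h)\quad\text{in $\H$ as $h\downarrow0$, for every }y\in\mathcal V.
\end{equation}

\begin{lemma}\label{shift}
Let $Z_m\to Z$ in $\mathrm L^{r+1}(0,T;\Lr)$. Suppose that $\zeta_m,\zeta\in\mathcal W$ have the same initial value and solve
\[
\zeta_m'+\mu\A\zeta_m+\N(\zeta_m+Z_m)=0,\qquad\zeta'+\mu\A\zeta+\N(\zeta+Z)=0.
\]
Then $\zeta_m\to\zeta$ in $\mathrm C([0,T];\H)$.
\end{lemma}
\begin{proof}
Since $r+1\geq4$, the difference $G_m=\N(\zeta+Z_m)-\N(\zeta+Z)$ tends to zero in $\mathrm L^2(0,T;\V')+\mathrm L^{(r+1)/r}((0,T)\times\T^d)$. Put $w=\zeta_m-\zeta$, and apply \eqref{two} to $\zeta_m+Z_m$ and $\zeta+Z_m$. For some $c>0$ we obtain
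\[
\frac12\frac{\mathrm d}{\mathrm dt}\|w\|^2+c\big(\|\nabla w\|^2+\|w\|_{\mathrm L^{r+1}}^{r+1}\big)\le\kappa_0\|w\|^2+|\langle G_m,w\rangle|.
\]
Young's and Gronwall's inequalities complete the proof.
\end{proof}

\subsection{Limits of flow maps}
\begin{definition}
For $T>0$, let $\S_T$ be the closure of $\{S_T^{\B u}:u\in\mathrm L^2(0,T;\U)\}$ among the maps of $\H$ into itself, for the topology of pointwise convergence. Let $\S_0$ be the set of maps $\Phi$ such that, for every finite set $\mathcal F\subset\H$,
\[
\lim_{\tau\downarrow0}\ \inf_{\Psi\in\S_\tau}\ \max_{y\in\mathcal F}\|\Psi y-\Phi y\|=0.
\]
For $T\geq0$, let $\mathcal R_T(y_1,\dots,y_n)$ be the closure in $\H^n$ of $\{(\Phi y_1,\dots,\Phi y_n):\Phi\in\S_T\}$.
\end{definition}

For $T>0$, the set $\mathcal R_T$ is thus the closure of the set of $n$-tuples reachable with a common control. By \eqref{stab}, continuous controls give the same sets, and every element of $\S_T$ is $e^{\kappa_0T}$-Lipschitz. Hence approximation on all finite sets implies uniform approximation on compact sets. For a continuous map, it suffices to consider finite subsets of $\mathcal V$.

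Each $\S_T$, $T\geq0$, is closed under pointwise limits, and
\begin{equation}\label{semi}
\S_s\circ\S_t\subset\S_{s+t}\qquad\text{for all }s,t\geq0.
\end{equation}
Indeed, if $s,t>0$ or $s=t=0$, we concatenate controls. If exactly one of the two times is zero, we also use that $S^v_{T-\tau}y\to S^v_Ty$ as $\tau\downarrow0$.

\section{Simultaneous approximate controllability}\label{simul}
The aim of this section is to prove the following result.

\begin{theorem}\label{main}
Assume \emph{(H1)} and \emph{(H2)}. Let $L$ be a bounded linear operator on $\H$, and let $b\in\H$. The map $y\mapsto Ly+b$ belongs to $\S_0$ if and only if $\|L\|\le1$.

Thus, if $\|L\|\le1$, $\mathcal K\subset\H$ is compact and $\e>0$, then for every sufficiently small $\tau>0$ there is $u\in\mathrm C([0,\tau];\U)$ such that
\[
\sup_{y\in\mathcal K}\|S^{\B u}_\tau y-(Ly+b)\|\le\e.
\]
\end{theorem}

The condition $\|L\|\le1$ is necessary because the elements of $\S_0$ are $1$-Lipschitz. The proof of sufficiency is divided into four lemmas.

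\subsection{Translations}
The first lemma is the saturation argument of \cite{AS}, in the form used in \cite{GHM,Ne}.

\begin{lemma}\label{trans}
Every translation of $\H$ belongs to $\S_0$. Moreover, $S^v_T\in\S_T$ for every $T>0$ and every time-independent force $v\in\H$.
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the set of $b\in\H$ such that the translations by all real multiples of $b$ belong to $\S_0$. It is a closed linear subspace. If $b\in\H_1$, then $S_\tau^{b/\tau}\in\S_\tau$ by (H2). Comparison with the path $y+tb/\tau$ shows that $S_\tau^{b/\tau}y\to y+b$ as $\tau\downarrow0$, for $y\in\mathcal V$. Hence $\H_1\subset\mathcal E$.

Let $Y\in\mathcal E\cap\mathcal V$, $y\in\mathcal V$ and $\tau=(\beta M^r)^{-1}$. On $[0,\tau]$, the path $\tilde y=y+MY-(t/\tau)\P F(Y)$ satisfies
\[
\|\tilde y'+\Gamma(\tilde y)\|=O(M^2+M^q+M^{r-1})=o(1/\tau)\quad\text{as }M\to\infty.
\]
Therefore the maps $y\mapsto S^0_\tau(y+MY)-MY$, which belong to $\S_\tau$ by \eqref{semi}, converge to the translation by $-\P F(Y)$. Replacing $Y$ by its multiples, we get $\P F(Y)\in\mathcal E$. Differentiating twice, we obtain
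\begin{equation}\label{sat}
\P\big(D^2F(Y)[Y_1,Y_2]\big)\in\mathcal E\qquad\text{for all }Y,Y_1,Y_2\in\mathcal E\cap\mathcal V.
\end{equation}

We show by induction on $\sum_i|k'_i|$ that the complexification of $\mathcal E$ contains all divergence-free modes with wave vector $k'$. If this sum is at least $2$, write $k'=k+l$ with $l=\pm e_i$ and $k\cdot l\geq0$. Then $k\neq0$. Choose $j\neq i$, and put
\[
\mathsf S=DF(e_j)=\I+(r-1)e_j\otimes e_j.
\]
Apply \eqref{sat} with $Y=e_j$, $Y_1=e_je^{2\pi\mathrm il\cdot x}$ and $Y_2=\eta e^{2\pi\mathrm ik\cdot x}$, where $\eta\perp k$. Since $D^2F(e_j)[e_j,\eta]=(r-1)\mathsf S\eta$, we obtain the mode $k'$ whose amplitude is the projection of $\mathsf S\eta$ onto $(k')^\perp$. If this projection vanishes, then $\eta=c\,\mathsf S^{-1}k'$ and
\[
0=k\cdot\eta=c\,(k\cdot\mathsf S^{-1}k+k\cdot l),
\]
so that $\eta=0$. Thus all amplitudes in $(k')^\perp$ occur, and $\mathcal E=\H$.

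Finally, let $v\in\mathcal V$ and $h=T/m$. The $m$-th iterate of $y\mapsto S^0_h(y+hv)$ belongs to $\S_T$. Its trajectory has the form $\zeta_m+Z_m$ of Lemma \ref{shift}, with
\[
Z_m(t)=h\sum_{0\le jh<t}e^{-\mu(t-jh)\A}v.
\]
These functions converge in $\mathrm D(\A)$, uniformly in $t$, to $\int_0^te^{-\mu(t-s)\A}v\d s$. Hence $S^v_T\in\S_T$. The case $v\in\H$ follows from \eqref{stab}.
\end{proof}

\subsection{Darcy flows}
For a bounded scalar or matrix-valued function $a$, we write $\P a$ for the bounded operator $w\mapsto\P(aw)$ on $\H$.

\begin{lemma}\label{darcy}
If $a\in\mathrm L^\infty(\T^d)$ and $a\geq0$, then $e^{-\P a}\in\S_0$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the set of bounded fields $\mathsf S$ of nonnegative symmetric matrices such that $e^{-t\P\mathsf S}\in\S_0$ for all $t\geq0$. By the Lie product formula, $\mathcal C$ is a convex cone. It is closed under bounded almost everywhere convergence, because this implies strong convergence of the exponentials.

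We claim that $DF(Y)\in\mathcal C$ for every $Y\in\mathcal V$. Let $w_0\in\mathcal V$ and $w(s)=e^{-s\P DF(Y)}w_0$. Since $DF(Y)$ is of class $\mathrm C^2$, we have $w\in\mathrm C^1([0,1];\mathrm D(\A))$. Put
\[
\tau=(\beta M^{r-1})^{-1},\qquad v=\Gamma(MY),\qquad\tilde y(t)=MY+w(t/\tau).
\]
Then $\tilde y'=-\beta\P(DF(MY)w)$, and Taylor's formula gives
\[
\|\tilde y'+\Gamma(\tilde y)-v\|=O(M+M^{q-1}+M^{r-2})=o(1/\tau)
\]
on $[0,\tau]$. So the maps $y\mapsto S^v_\tau(y+MY)-MY$ converge to $e^{-\P DF(Y)}$ as $M\to\infty$. They belong to $\S_\tau$ by Lemma \ref{trans}. Replacing $Y$ by its multiples proves the claim.

For $c\in\mathrm C^\infty(\T^d)$, $i\neq j$ and $m\in\mathbb N$, take
\[
Y=\frac1{2\pi m}(e_i\partial_j-e_j\partial_i)\big(c\sin(2\pi mx_j+\theta)\big)=c\cos(2\pi mx_j+\theta)e_i+O(1/m).
\]
Average $DF(Y)$ over $\theta\in[0,2\pi]$ and let $m\to\infty$. This gives $|c|^{r-1}(\I+(r-1)e_i\otimes e_i)\in\mathcal C$. Summing over $i$, we get $|c|^{r-1}\I\in\mathcal C$. Every bounded $a\geq0$ is a bounded almost everywhere limit of functions of the form $|c|^{r-1}$.
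\end{proof}

\subsection{A growing bubble}
In this subsection we work in $\R^d$. Let $\mathbf H$ be the space of square integrable divergence-free fields on $\R^d$, and let $\mathbf P$ be the orthogonal projection onto it. Let $\mathcal O$ be the open ball of radius $3$ centred at the origin.

A \emph{protocol} is a finite sequence $\mathbf a=(a_1,\dots,a_m)$ of bounded nonnegative functions vanishing outside $\mathcal O$. It defines the contraction $E_{\mathbf a}=e^{-\mathbf Pa_m}\cdots e^{-\mathbf Pa_1}$ of $\mathbf H$. Expanding the exponentials, we find
\begin{equation}\label{local}
E_{\mathbf a}w-w=\mathbf P\,\Theta_{\mathbf a}(K)(w|_{\mathcal O}),\qquad K=\mathbf 1_{\mathcal O}\mathbf P\mathbf 1_{\mathcal O}.
\end{equation}
Here $\Theta_{\mathbf a}(K)$ is an absolutely convergent series of multiples of the operators $a_{i_1}Ka_{i_2}\cdots Ka_{i_k}$ on $\mathrm L^2(\mathcal O;\R^d)$. It depends continuously on $K$ in the operator norm.

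Fix smooth compactly supported fields $\xi_i\in\mathbf H$ with $\xi_i=e_i$ on $\mathcal O$. For a bounded operator $E$ on $\mathbf H$, define a $d\times d$ matrix by
\[
\mathsf A(E)_{ij}=(E\xi_j-\xi_j,\xi_i).
\]
By \eqref{local},
\begin{equation}\label{impulse}
\mathsf A(E_{\mathbf a})b=\int_{\mathcal O}\Theta_{\mathbf a}(K)b\d x\qquad\text{for }b\in\R^d.
\end{equation}
This is the total impulse that the protocol gives to the uniform stream $b$. Let $\mathfrak A$ be the closed convex cone generated by the matrices $\mathsf A(E_{\mathbf a})$. The next lemma is the heart of the proof.

\begin{lemma}\label{bubble}
The cone $\mathfrak A$ contains all skew-symmetric matrices.
\end{lemma}
\begin{proof}
Protocols can be rotated and reflected. So \eqref{impulse} shows that $\mathfrak A$ is invariant under conjugation by orthogonal matrices. As $d\le3$, it suffices to find one nonzero skew-symmetric matrix in $\mathfrak A$.

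Let $\mathcal S$ be the closure of the set of all $E_{\mathbf a}$ in the weak operator topology. It is compact in this topology, and closed under products and adjoints. We have $\mathsf A(E)\in\mathfrak A$ for all $E\in\mathcal S$.

\medskip\noindent
\textbf{Step 1.} \emph{Walls.} For a sphere $\Sigma\subset\mathcal O$, let $\mathbf H_\Sigma$ be the space of fields in $\mathbf H$ with zero normal trace on $\Sigma$. It is the closure of the divergence-free test fields on $\R^d\setminus\Sigma$ (see \cite[Chapter III]{Ga}). Let $\Pi_\Sigma$ be the orthogonal projection onto it.

Let $a$ be the indicator function of the $\delta$-neighbourhood of $\Sigma$. As $t\to\infty$, the operators $e^{-t\mathbf Pa}$ converge strongly to the projection onto the fields that vanish in this neighbourhood. As $\delta\downarrow0$, these projections increase to $\Pi_\Sigma$. Hence $\Pi_\Sigma\in\mathcal S$.

\medskip\noindent
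\textbf{Step 2.} \emph{Potential flows.} Put $X=x-\frac12e_1$ and $\Omega=\{|X|<1\}$. Since $0\in\Omega$, the balls $s\Omega$ increase with $s\in(0,1]$. Let $\Sigma_s=\partial(s\Omega)$, and let $\nu=X$ be the outer normal on $\Sigma_1$. Define
\[
\varphi_i(x)=\frac{X_i}{(d-1)|X|^d},\qquad U_i=\nabla\varphi_i.
\]
The function $\varphi_i$ is harmonic for $X\neq0$, and $(e_i+U_i)\cdot\nu=0$ on $\Sigma_1$. Outside $\Omega$, put
\begin{equation}\label{vout}
V_i(x)=\partial_s\big[U_i(x/s)\big]_{s=1}=\nabla\pi_i^+(x),\qquad\pi_i^+=d\varphi_i-\tfrac12\partial_1\varphi_i.
\end{equation}
The normal trace of this field on $\Sigma_1$ is a sum of spherical harmonics of degrees $1$ and $2$. Inside $\Omega$, put $V_i=\nabla\pi_i^-$, where $\pi_i^-$ is a harmonic polynomial of degree $2$ with the same normal derivative. Then $V_i\in\mathbf H$. Since $V_i$ is a gradient on each side of $\Sigma_1$, it is orthogonal to $\mathbf H_{\Sigma_1}$. Set
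\[
V_{i,s}=s^{-1}V_i(\cdot/s),\qquad g_{i,s}=\int_0^sV_{i,\sigma}\d\sigma,\qquad g_i=g_{i,1},\qquad w_{i,s}=\xi_i+g_{i,s}.
\]
The map $s\mapsto V_{i,s}$ is continuous and bounded from $(0,1]$ to $\mathbf H$, because $\|V_{i,s}\|=s^{d/2-1}\|V_i\|$. The balls are nested, so \eqref{vout} gives $g_{i,s}=U_i(\cdot/s)$ outside $s\Omega$. Consequently,
\begin{equation}\label{par}
w_{i,s}\in\mathbf H_{\Sigma_s},\qquad\partial_sw_{i,s}=V_{i,s}\perp\mathbf H_{\Sigma_s}.
\end{equation}
In particular $(w_{i,s},w_{j,s})$ does not depend on $s$, and therefore
\begin{equation}\label{gram}
(\xi_i+g_i,\xi_j+g_j)=(\xi_i,\xi_j).
\end{equation}

\medskip\noindent
\textbf{Step 3.} \emph{Transport without loss.} Let $s_k=k/m$ and $\Pi_k=\Pi_{\Sigma_{s_k}}$. By \eqref{par},
\[
\Pi_kw_{i,s_{k-1}}-w_{i,s_k}=-\Pi_k\int_{s_{k-1}}^{s_k}(V_{i,s}-V_{i,s_k})\d s.
\]
Hence, by dominated convergence,
\[
\|\Pi_m\cdots\Pi_1\xi_i-w_{i,1}\|\le\int_0^1\|V_{i,s}-V_{i,\lceil ms\rceil/m}\|\d s\to0\quad\text{as }m\to\infty.
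\]
Let $|h|\le1$. The spheres $\Sigma_s+he_2$ also lie in $\mathcal O$, where $\xi_i$ is constant. So the same argument applies to them, with $g_{i,s}(\cdot-he_2)$ in place of $g_{i,s}$. Taking weak limit points of the products, we obtain $E^h\in\mathcal S$ such that
\[
E^h\xi_i=\xi_i+g_i(\cdot-he_2),\qquad i=1,\dots,d.
\]
By \eqref{gram}, the cone $\mathfrak A$ contains the matrix with entries
\begin{equation}\label{Ah}
\mathsf A\big((E^0)^*E^h\big)_{ij}=\big(g_j(\cdot-he_2)-g_j,\ \xi_i+g_i\big).
\end{equation}

\medskip\noindent
\textbf{Step 4.} \emph{A skew-symmetric matrix.} For $x\neq0$, define $\ell(x)>0$ by $x/\ell(x)\in\Sigma_1$. The function $\ell$ is smooth and positively homogeneous of degree one. In $\Omega$ the field $V_i$ is affine, say $V_i(x)=b_i+\mathsf C_ix$. Thus
\[
g_i(x)=U_i\big(x/\ell(x)\big)-b_i\log\ell(x)+\big(\ell(x)^{-1}-1\big)\mathsf C_ix\qquad\text{in }\Omega\setminus\{0\},
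\]
while $g_i=U_i$ outside $\Omega$. So $g_i$ is continuous across $\Sigma_1$, and $|\nabla g_i|\le C/|x|$ in $\Omega$. It follows that $g_i\in\mathrm W^{1,3/2}(\R^d)\cap\mathrm L^3(\R^d)$.

The field $\partial_2\xi_i$ vanishes in $\mathcal O$, so it belongs to every $\mathbf H_{\Sigma_s}$. Hence $(g_j,\partial_2\xi_i)=0$ by \eqref{par}. Divide \eqref{Ah} by $|h|$ and let $h\uparrow0$. We find that $\mathfrak A$ contains the matrix
\[
\mathsf M_{ij}=\int_{\R^d}\partial_2g_j\cdot g_i\d x.
\]
An integration by parts shows that $\mathsf M$ is skew-symmetric.

\medskip\noindent
\textbf{Step 5.} \emph{The matrix $\mathsf M$ is not zero.} Since $g_{i,s}=g_i(\cdot/s)$, we have
\[
\int_{\R^d}\partial_2g_{1,s}\cdot g_{2,s}\d x=s^{d-1}\mathsf M_{21}.
\]
On $(0,1]$, the map $s\mapsto g_{i,s}$ is continuous in $\mathrm W^{1,3/2}$ and continuously differentiable in $\mathrm L^3$. We differentiate at $s=1$, integrating by parts in one of the two difference quotients. This gives
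\begin{equation}\label{M21}
(d-1)\mathsf M_{21}=\int_{\R^d}\partial_2g_1\cdot V_2\d x-\int_{\R^d}\partial_2g_2\cdot V_1\d x.
\end{equation}
The field $\partial_2g_i$ is divergence-free in $\R^d$, and it equals $\partial_2U_i$ outside $\Omega$. Therefore
\[
\int_{\R^d}\partial_2g_i\cdot V_j\d x=\int_{\Sigma_1}(\pi_j^--\pi_j^+)\,\nu\cdot\partial_2U_i\d S.
\]
The function $\partial_a\varphi_b$ is homogeneous of degree $-d$ in $X$. Its restriction to $\Sigma_1$ is
\[
\chi_{ab}=\frac{\delta_{ab}-d\,\nu_a\nu_b}{d-1},
\]
a spherical harmonic of degree $2$. Thus $\nu\cdot\partial_2U_i=-d\chi_{2i}$. On $\Sigma_1$, the part of degree $2$ of $\pi_j^+$ is $-\frac12\chi_{1j}$, and its normal derivative is $\frac d2\chi_{1j}$. So the part of degree $2$ of $\pi_j^-$ is $\frac d4\chi_{1j}$. Harmonics of different degrees are orthogonal, and we get
\[
\int_{\R^d}\partial_2g_i\cdot V_j\d x=-\frac{d(d+2)}4\int_{\Sigma_1}\chi_{1j}\chi_{2i}\d S.
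\]
Substituting in \eqref{M21}, we arrive at
\[
(d-1)\mathsf M_{21}=-\frac{d(d+2)}4\int_{\Sigma_1}\big(\chi_{12}^2-\chi_{11}\chi_{22}\big)\d S.
\]
Since $\sum_a\chi_{aa}=0$, symmetry gives $(d-1)\int\chi_{11}\chi_{22}\d S=-\int\chi_{11}^2\d S<0$. Hence $\mathsf M_{21}<0$.
\end{proof}

\subsection{Coriolis flows}
We now return to the torus.

\begin{lemma}\label{coriolis}
If $\mathsf J$ is a smooth field of skew-symmetric matrices on $\T^d$, then $e^{\P\mathsf J}\in\S_0$.
\end{lemma}
\begin{proof}
We use the weaker Hilbert norm $\|w\|_-=\|(\I+\A)^{-1}w\|$ on $\H$. The operator $G=\P\mathsf J$ is skew-adjoint on $\H$ and bounded on $\mathrm D(\A)$. By duality, it is bounded for $\|\cdot\|_-$.

\medskip\noindent
\textbf{Step 1.} \emph{One tiny protocol.} Let $\mathbf a$ be a protocol and let $x_0\in\T^d$. For small $\e>0$, put
\[
a_k^\e=a_k\big((\cdot-x_0)/\e\big),\qquad E_\e=e^{-\P a^\e_m}\cdots e^{-\P a^\e_1}.
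\]
As in \eqref{local}, for $z\in\H$ we have
\[
E_\e z-z=\P\big[\psi_\e((\cdot-x_0)/\e)\big],\qquad\psi_\e=\Theta_{\mathbf a}(K_\e)\big(z(x_0+\e\,\cdot)|_{\mathcal O}\big),
\]
where $K_\e$ is the compression of $\P$ to $x_0+\e\mathcal O$, rescaled to $\mathcal O$. Near the origin, the periodic Green function of the Laplacian differs from the fundamental solution by a smooth function. So $K_\e-K$ is an integral operator with kernel $O(\e^d)$.

Suppose that $x_0$ is an $\mathrm L^2$-Lebesgue point of $z$. Then $\psi_\e$ converges in $\mathrm L^2(\mathcal O)$ to $\Theta_{\mathbf a}(K)z(x_0)$. By \eqref{impulse} and the embedding $\mathrm D(\A)\subset\mathrm L^\infty$, we obtain, for every continuous $\phi\in\H$,
\begin{equation}\label{blow}
(E_\e z-z,\phi)=\e^d\,\phi(x_0)\cdot\mathsf A(E_{\mathbf a})z(x_0)+o(\e^d),\qquad\|E_\e z-z\|_-=O(\e^d).
\end{equation}

\medskip\noindent
\textbf{Step 2.} \emph{Proximal aiming.} Fix $w_1,\dots,w_n\in\H$. Consider the tuples $(Ew_1,\dots,Ew_n)$, where $E$ is a finite product of the operators of Lemma \ref{darcy}. Let $\mathcal M$ be their weak closure in $\H^n$. This set is weakly compact, hence compact for $\|\cdot\|_-$. It is invariant under each $E_\e$. Put
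\[
D(t)=\min_{(z_1,\dots,z_n)\in\mathcal M}\ \sum_{k=1}^n\|e^{tG}w_k-z_k\|_-^2.
\]
The function $D$ is Lipschitz, and $D(0)=0$.

Fix $t$ and a minimizer $(z_1,\dots,z_n)$. The fields $\phi_k=(\I+\A)^{-2}(e^{tG}w_k-z_k)$ are continuous. By minimality,
\[
2\sum_k(E_\e z_k-z_k,\phi_k)\le\sum_k\|E_\e z_k-z_k\|_-^2.
\]
Divide by $\e^d$ and use \eqref{blow}. At every common Lebesgue point $x_0$ of the $z_k$, we obtain
\[
\sum_k\phi_k(x_0)\cdot\mathsf Az_k(x_0)\le0\qquad\text{for all }\mathsf A\in\mathfrak A.
\]
By Lemma \ref{bubble}, we may take $\mathsf A=\pm\mathsf J(x_0)$. Integration over $x_0$ gives $\sum_k(Gz_k,\phi_k)=0$. Hence, if $D$ is differentiable at $t$,
\[
D'(t)\le2\sum_k(Ge^{tG}w_k,\phi_k)=2\sum_k\big(G(e^{tG}w_k-z_k),\phi_k\big)\le CD(t).
\]
Gronwall's inequality yields $D(1)=0$.

\medskip\noindent
\textbf{Step 3.} \emph{Strong convergence.} By Step 2, there are linear contractions $E^{(m)}\in\S_0$ such that $E^{(m)}w_k\rightharpoonup e^Gw_k$ for each $k$. Since $\|E^{(m)}w_k\|\le\|w_k\|=\|e^Gw_k\|$, the convergence is strong. The finite set $\{w_1,\dots,w_n\}$ was arbitrary, so $e^G\in\S_0$.
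\end{proof}

\subsection{Rotations and contractions}
\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathfrak g$ be the set of bounded skew-adjoint operators $G$ on $\H$ such that $e^{tG}\in\S_0$ for all $t\in\R$. By the Lie product and commutator formulas, $\mathfrak g$ is a Lie algebra. It is closed in norm, and invariant under conjugation by $e^G$ for $G\in\mathfrak g$. It contains the operators $\P\mathsf J$ of Lemma \ref{coriolis}. For $\xi,\eta\in\H$, put
\[
(\xi\wedge\eta)w=(w,\eta)\xi-(w,\xi)\eta.
\]
For a skew-adjoint $G$ we have $[G,\xi\wedge\eta]=G\xi\wedge\eta+\xi\wedge G\eta$.

\medskip\noindent
\textbf{Step 1.} \emph{Rotations of the mean.} Let $\mathsf J$ be constant. Then $\P\mathsf J$ acts as $\mathsf J$ on the constant fields, and as a skew-symmetric map of $k^\perp$ on the mode $k\neq0$. If $d=2$, the latter map is zero. If $d=3$, any two such maps commute, while the commutators of skew-symmetric $3\times3$ matrices span all such matrices. In both cases, $a\wedge b\in\mathfrak g$ for all constant fields $a,b$.

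\medskip\noindent
\textbf{Step 2.} \emph{All finite-dimensional rotations.} Let $k\in\mathbb Z^d\setminus\{0\}$, let $b\perp k$ be a unit vector, and put
\[
c(x)=\cos(2\pi k\cdot x+\theta),\qquad\mathsf J=c\,(b\otimes k-k\otimes b),\qquad G=\P\mathsf J.
\]
On the constant fields $k$ and $b$ we have $Gk=|k|^2cb$ and $Gb=-\P(ck)=0$. Hence
\[
[G,k\wedge b]=|k|^2(cb)\wedge b\in\mathfrak g.
\]
Conjugation by a rotation of the mean that takes $b$ to $e_1$ gives $(cb)\wedge e_1\in\mathfrak g$. The fields $cb$ and the constants span a dense subspace of $\H$. So $\xi\wedge e_1\in\mathfrak g$ for all $\xi\in\H$. For $\xi,\eta\perp e_1$ we have $[\xi\wedge e_1,\eta\wedge e_1]=\eta\wedge\xi$. Therefore $\mathfrak g$ contains every skew-adjoint operator of finite rank.

A linear isometry from a finite-dimensional subspace of $\H$ into $\H$ extends to a rotation of a larger finite-dimensional subspace. It is therefore the restriction of an element of $\S_0$.

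\medskip\noindent
\textbf{Step 3.} \emph{Contractions.} Let $a$ be the indicator function of a small ball. The strong limit $\Pi$ of $e^{-t\P a}$ as $t\to\infty$ belongs to $\S_0$. It is the orthogonal projection onto the fields vanishing in the ball, so its range and kernel are both infinite-dimensional. Let $\iota_1$ and $\iota_2$ be linear isometries of $\H$ into the range and the kernel, respectively.

Let $\|L\|\le1$. Then $\iota=\iota_1L+\iota_2(\I-L^*L)^{1/2}$ is an isometry, and $\Pi\iota=\iota_1L$. Let $\mathcal X\subset\H$ be a finite-dimensional subspace. By Step 2, there are $\Phi_1,\Phi_2\in\S_0$ with $\Phi_1=\iota$ on $\mathcal X$ and $\Phi_2=\iota_1^{-1}$ on $\iota_1L\mathcal X$. Then $\Phi_2\Pi\Phi_1=L$ on $\mathcal X$. Hence $L\in\S_0$, and Lemma \ref{trans} completes the proof.
\end{proof}

\begin{corollary}\label{dist}
Assume \emph{(H1)} and \emph{(H2)}, and let $T\geq0$. The set $\mathcal R_T(y_1,\dots,y_n)$ is invariant under all affine contractions of $\H$, applied to each component. Whether it contains $(z_1,\dots,z_n)$ depends only on the numbers $\|y_i-y_j\|$ and $\|z_i-z_j\|$.
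\end{corollary}
\begin{proof}
If two $n$-tuples have the same mutual distances, each is the image of the other under an affine isometry. Apply Theorem \ref{main} and \eqref{semi}.
\end{proof}

The word ``affine'' cannot be dropped from Theorem \ref{main}.

\begin{proposition}\label{three}
Assume \emph{(H1)}. There is a constant $C$ such that, for every $\Phi\in\S_0$ and all $y_1,y_2,y_3\in\H$, the losses $\Delta_{ij}=\|y_i-y_j\|^2-\|\Phi y_i-\Phi y_j\|^2$ satisfy
\[
\Delta_{13}\le C(\Delta_{12}+\Delta_{23}).
\]
In particular, the $1$-Lipschitz map $y\mapsto\|y\|e_1$ does not belong to $\S_0$.
\end{proposition}
\begin{proof}
For $a,b\in\R^d$, the quantity $(|a|^{r-1}+|b|^{r-1})|a-b|^2$ is comparable to $\big||a|^{\frac{r-1}2}a-|b|^{\frac{r-1}2}b\big|^2$. Hence $\mathcal D$ satisfies the triangle inequality up to a constant factor. Consider three solutions $y_i(t)$ on $[0,\tau]$ with the same force. By \eqref{two} and \eqref{stab}, their losses satisfy
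\[
2c_0\int_0^\tau\mathcal D(y_i,y_j)\d t-O(\tau)\le\Delta_{ij}\le2C_0\int_0^\tau\mathcal D(y_i,y_j)\d t+O(\tau),
\]
uniformly in the force. Letting $\tau\downarrow0$ proves the inequality. For the last assertion, take $(y_1,y_2,y_3)=(e_1,0,-e_1)$.
\end{proof}

\section{The reachable set of a pair of solutions}\label{pairs}
For $\rho>0$, define the largest instantaneous rate of separation at distance $\rho$ by
\[
\kappa(\rho)=\sup\Big\{-\frac{(\Gamma(y)-\Gamma(z),y-z)}{\rho^2}:\ y,z\in\mathcal V,\ \|y-z\|=\rho\Big\}.
\]
Put $\kappa_*=\sup_{\rho>0}\kappa(\rho)\le\kappa_0$. This is the least real number for which $\Gamma+\kappa_*\I$ is monotone.

\begin{lemma}\label{kappa}
The function $\kappa$ is locally Lipschitz on $(0,\infty)$, and $\kappa(\rho)\to\kappa_*$ as $\rho\downarrow0$.
\end{lemma}
\begin{proof}
Write $y=\bar y+\rho w/2$ and $z=\bar y-\rho w/2$, with $\|w\|=1$. Then $-\kappa(\rho)$ is the infimum over $\bar y$ and $w$ of
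\begin{equation}\label{Irho}
I(\rho)=\mu\|\nabla w\|^2+\int_{\T^d}(w\cdot\nabla)\bar y\cdot w\d x+\frac1\rho\int_{\T^d}(f(y)-f(z))\cdot w\d x.
\end{equation}
Since $|Df(a)|\le C(1+|a|^{r-1})$, the lower bound in \eqref{two} gives
\[
\rho|I'(\rho)|\le C\int_{\T^d}(1+|y|^{r-1}+|z|^{r-1})|w|^2\d x\le C'\big(1+\kappa_0+I(\rho)\big),
\]
with $C'$ independent of $\bar y$ and $w$. Hence $\log(1+\kappa_0-\kappa(\rho))$ is a Lipschitz function of $\log\rho$.

Divide the segment $[z,y]$ into $m$ equal parts. The quotient in the definition of $\kappa(\rho)$ is the average of the quotients of the parts. So $\kappa(\rho/m)\geq\kappa(\rho)$ for all $m\in\mathbb N$. Together with the Lipschitz property in $\log\rho$, this gives $\liminf_{\rho'\downarrow0}\kappa(\rho')\geq\kappa(\rho)$ for every $\rho>0$.
\end{proof}

By Lemma \ref{kappa}, for every $\rho>0$ the problem
\begin{equation}\label{ode}
\frac{\mathrm dR_t}{\mathrm dt}=\kappa(R_t)R_t,\qquad R_0=\rho,
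\end{equation}
has a unique solution $R_t(\rho)$, which is defined and positive for all $t\geq0$. We put $R_t(0)=0$.

\begin{theorem}\label{pair}
Assume \emph{(H1)} and \emph{(H2)}. For all $y_0,z_0\in\H$ and $T>0$,
\[
\mathcal R_T(y_0,z_0)=\big\{(y,z)\in\H\times\H:\ \|y-z\|\le R_T(\|y_0-z_0\|)\big\}.
\]
\end{theorem}
\begin{proof}
Put $\rho_0=\|y_0-z_0\|$. Any pair is mapped by a suitable affine contraction to any pair whose distance is not larger. By Corollary \ref{dist}, it follows that
\[
\mathcal R_t(y_0,z_0)=\{(y,z):\|y-z\|\le\varrho(t)\}\qquad(t\geq0)
\]
for some numbers $\varrho(t)\le e^{\kappa_0t}\rho_0$ with $\varrho(0)=\rho_0$. This settles the case $\rho_0=0$. Let $\rho_0>0$.

\medskip\noindent
\textbf{Step 1.} \emph{Upper bound.} By density and the continuity of $\kappa$, the inequality
\[
-\langle\Gamma(y)-\Gamma(z),y-z\rangle\le\kappa(\|y-z\|)\|y-z\|^2
\]
holds for all distinct $y,z\in\V\cap\Lr$. So the distance $\rho(t)$ between two solutions with the same force satisfies $\rho'\le\kappa(\rho)\rho$ almost everywhere on $\{\rho>0\}$. The comparison principle gives $\varrho(t)\le R_t(\rho_0)$.

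\medskip\noindent
\textbf{Step 2.} \emph{Lower bound.} The map $S^0_h$, applied to both components, sends $\mathcal R_t$ into $\mathcal R_{t+h}$. Therefore
\begin{equation}\label{dp}
\varrho(t+h)\geq\|S^0_hy-S^0_hz\|\qquad\text{whenever }\|y-z\|=\varrho(t).
\end{equation}
Take first $y=\varrho(t)e_1$ and $z=0$. Constant fields evolve by $a'=-f(a)$, so $\varrho(t+h)\geq\varrho(t)-Ch$ on bounded time intervals. By \eqref{stab}, we also have $\varrho(t+h)\le e^{\kappa_0h}\varrho(t)$. Thus $\varrho$ is locally Lipschitz.

Let $\varrho$ be positive and differentiable at $t$. By \eqref{dp} and \eqref{deriv},
\[
\varrho'(t)\geq-\frac{(\Gamma(y)-\Gamma(z),y-z)}{\varrho(t)}
\]
for all $y,z\in\mathcal V$ with $\|y-z\|=\varrho(t)$. Hence $\varrho'\geq\kappa(\varrho)\varrho$. By comparison, $\varrho(t)\geq R_t(\rho_0)>0$ as long as $\varrho$ is positive, and therefore for all $t$.
\end{proof}

\begin{corollary}\label{sharp}
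Assume \emph{(H1)} and \emph{(H2)}. For every $T>0$,
\[
\sup_u\ \sup_{y\neq z}\frac{\|S^{\B u}_Ty-S^{\B u}_Tz\|}{\|y-z\|}=e^{\kappa_*T}.
\]
In particular, all the maps $S_T^{\B u}$ are $1$-Lipschitz if and only if $\Gamma$ is monotone. Moreover, $\sup_u\|S^{\B u}_Ty-S^{\B u}_Tz\|\to0$ as $T\to\infty$ for all $y,z\in\H$ if and only if $\kappa(\rho)<0$ for all $\rho>0$.
\end{corollary}
\begin{proof}
By Theorem \ref{pair}, the double supremum equals $\sup_{\rho>0}R_T(\rho)/\rho$. We have
\[
\frac{R_T(\rho)}\rho=\exp\int_0^T\kappa(R_t(\rho))\d t\le e^{\kappa_*T}.
\]
By Lemma \ref{kappa}, this quotient tends to $e^{\kappa_*T}$ as $\rho\downarrow0$. The last assertion follows from \eqref{ode}.
\end{proof}

\begin{example}[The critical case]
Let $r=3$, $q=1$ and $2\beta\mu>1$, and put $\sigma=\alpha+\gamma$. Then \eqref{Irho} becomes
\[
I(\rho)=\sigma+\int_{\T^d}\Big(\mu|\nabla w|^2-(w\cdot\nabla)w\cdot\bar y+\beta|\bar y|^2|w|^2+2\beta(\bar y\cdot w)^2+\frac{\beta\rho^2}4|w|^4\Big)\d x.
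\]
The sum of the first three terms of the integrand is nonnegative, because $4\beta\mu\geq1$. So $I(\rho)\geq\sigma+\beta\rho^2/4$, with equality for $\bar y=0$ and $w=e_1$. Hence $\kappa(\rho)=-\sigma-\beta\rho^2/4$. Solving \eqref{ode}, we find that one control steers two distinct states $y_0,z_0$ arbitrarily close to $y_1,z_1$ at time $T$ if and only if
\[
\|y_1-z_1\|^2\le\Big(\frac{e^{2\sigma T}}{\|y_0-z_0\|^2}+\frac\beta2\int_0^Te^{2\sigma t}\d t\Big)^{-1}.
\]
\end{example}

\begin{remark}[The supercritical case]
Let $r>3$ and $\gamma=0$. Choose $\bar y,w\in\mathcal V$ with $\|w\|=1$ and $\int(w\cdot\nabla)\bar y\cdot w\d x=-1$. Insert $M\bar y(m\,\cdot)$ and $w(m\,\cdot)$, $m\in\mathbb N$, in \eqref{Irho}, and let $\rho\downarrow0$. This gives
\[
\kappa_*\geq Mm-C\mu m^2-C\beta M^{r-1}-\alpha.
\]
Take $M=2C\mu m$, and choose $m$ so that $(\mu m)^{r-3}$ is comparable to a small multiple of $(\beta\mu)^{-1}$. For small $\mu$ we obtain
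\[
\kappa_*\geq c\,\mu^{-1}(\beta\mu)^{-\frac2{r-3}}-\alpha,\qquad c=c(r,d)>0.
\]
This is the order of the constant in \cite[Proposition 2.1]{GM}. By Corollary \ref{sharp}, suitable controls separate nearby solutions at such a rate over any given time interval.
\end{remark}

\section{The two-point motion of the stochastic CBFeD equations}\label{stoch}
Let $\mathrm W$ be a cylindrical Wiener process on $\H$, and let $\Q$ be a bounded nonnegative self-adjoint operator on $\H$. We make the following assumption.
\begin{enumerate}
\item[(H3)] The operator $\sqrt\Q$ is Hilbert-Schmidt from $\H$ to $\V$, and the closure of its range in $\H$ contains $\H_1$.
\end{enumerate}
This holds for the non-degenerate noise considered in \cite{GM}. It also holds when $\Q$ is the orthogonal projection onto $\H_1$. Under (H1) and (H3), the problem
\begin{equation}\label{spde}
\mathrm d\mathbf X+\Gamma(\mathbf X)\d t=\sqrt\Q\d\mathrm W,\qquad\mathbf X(0)=y\in\H,
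\end{equation}
has a pathwise unique solution $\mathbf X(\cdot,y)$ with paths in $\mathcal W$ (see \cite[Section 4]{GM}). The \emph{$n$-point motion} is the process $(\mathbf X(t,y_1),\dots,\mathbf X(t,y_n))$, with the same $\mathrm W$ in all components. In this section, $\mathcal R_T$ refers to $\B=\sqrt\Q$, which satisfies (H2).

\begin{theorem}\label{support}
Assume \emph{(H1)} and \emph{(H3)}, and let $T>0$. The law of the $n$-point motion at time $T$ has support $\mathcal R_T(y_1,\dots,y_n)$. In particular, this support is invariant under all affine contractions of $\H$. For $n=2$ it equals
\[
\big\{(z_1,z_2)\in\H\times\H:\ \|z_1-z_2\|\le R_T(\|y_1-y_2\|)\big\}.
\]
\end{theorem}
\begin{proof}
\textbf{Step 1.} \emph{The Ornstein-Uhlenbeck process.} Let
\[
Z(t)=\int_0^te^{-\mu(t-s)\A}\sqrt\Q\d\mathrm W(s).
\]
This process has continuous paths in $\H$. By (H3), we have $\sup_{t\le T}\mathbb E\|(\I+\A)Z(t)\|^2<\infty$. Gaussian moments are equivalent, so $Z\in\mathrm L^{r+1}(0,T;\mathrm D(\A))$ almost surely. Thus $Z$ is a centred Gaussian element of the separable Banach space
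\[
\mathcal Z=\mathrm C([0,T];\H)\cap\mathrm L^{r+1}(0,T;\Lr).
\]
The support of its law is the closure of its Cameron-Martin space (see \cite[Theorem 3.6.1]{Bo}). That space consists of the paths
\[
Z_u(t)=\int_0^te^{-\mu(t-s)\A}\sqrt\Q\,u(s)\d s,\qquad u\in\mathrm L^2(0,T;\H).
\]

\medskip\noindent
\textbf{Step 2.} \emph{The two inclusions.} Almost surely, $\mathbf X(\cdot,y_i)-Z$ belongs to $\mathcal W$ and solves the equation of Lemma \ref{shift} with the shift $Z$. The function $S_t^{\sqrt\Q u}y_i-Z_u(t)$ solves it with the shift $Z_u$.

Almost every path $Z$ is the limit in $\mathcal Z$ of a sequence $Z_{u_m}$. By Lemma \ref{shift}, $S_T^{\sqrt\Q u_m}y_i\to\mathbf X(T,y_i)$ for all $i$. Hence the support is contained in $\mathcal R_T(y_1,\dots,y_n)$.

Conversely, fix $u$ and $\e>0$. By Lemma \ref{shift}, there is $\delta>0$ such that, almost surely on the event $\{\|Z-Z_u\|_{\mathcal Z}<\delta\}$,
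\[
\max_i\|\mathbf X(T,y_i)-S_T^{\sqrt\Q u}y_i\|<\e.
\]
This event has positive probability by Step 1, which proves the opposite inclusion. The remaining assertions follow from Corollary \ref{dist} and Theorem \ref{pair}.
\end{proof}

For $n=1$ the support is $\H$, which is the irreducibility studied in \cite{GM}. For $n=2$ the support is never the whole space, and it is the same for all covariances satisfying (H3).

\subsection{Accessibility}
We call a pair $(z_1,z_2)$ \emph{accessible} from $(y_1,y_2)$ if, for every neighbourhood $\mathcal U$ of $(z_1,z_2)$,
\[
\int_0^\infty e^{-t}\,\mathbb P\big\{(\mathbf X(t,y_1),\mathbf X(t,y_2))\in\mathcal U\big\}\d t>0.
\]
Since $R_t$ is continuous in $t$, Theorem \ref{support} gives the following result.

\begin{corollary}
Under \emph{(H1)} and \emph{(H3)}, the pair $(z_1,z_2)$ is accessible from $(y_1,y_2)$ if and only if
\[
\|z_1-z_2\|\le\sup_{t>0}R_t(\|y_1-y_2\|).
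\]
\end{corollary}

\end{document}
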